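# On the Deployment Complexity of Reinforcement Learning with Linear Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deployment-efficient reinforcement learning (RL), the agent runs polynomially many episodes in parallel, and the cost is the number of such rounds, called deployments. For linear Markov decision processes with horizon $H$, it is known that $\widetilde\Theta(H)$ deployments are necessary and sufficient, whatever the feature dimension $d$. For the learnable settings in which only the optimal value functions are linear, the best bounds have been $\widetilde\Omega(H)$ and $\widetilde O(dH)$. We close this gap in the two basic settings. When $Q^*$ and $V^*$ are both linear and $d\le \mathrm{poly}(H)$, we prove that $\widetilde\Omega(dH)$ deployments are necessary, even with two actions and a known reward function. Optimistic algorithms that try one policy at a time are therefore optimal up to logarithmic factors. For deterministic systems with linear $Q^*$, we give a new algorithm and a matching lower bound, which show that the answer is $\widetilde\Theta(H\min\{d,H\})$. Our hard instances adapt the reward-free lower bound of Wang et al. (2020), with the environment itself delaying the informative feedback.

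## 1 Introduction

In many applications of reinforcement learning (RL), running a policy is cheap and updating it is expensive. A recommendation system or a clinical study can collect many trajectories at once, but each new round of experiments takes time and may need approval. Such applications call for algorithms with few rounds of interaction (Matsushima et al., 2021).

Huang et al. (2022) formalized this goal as *deployment complexity*. In one deployment, the agent chooses an arbitrary mixture of policies and collects polynomially many trajectories. A combination lock shows that $\widetilde\Omega(H)$ deployments can be necessary, where $H$ is the horizon. In linear MDPs, $H$ deployments are also sufficient, because the agent can explore one level at a time and cover all feature directions of that level in parallel (Huang et al., 2022; Qiao and Wang, 2023; Zhang et al., 2025).

These algorithms need the features to describe the transitions. Polynomial sample complexity is also possible when the features describe only the optimal values. The two basic cases are deterministic systems with linear $Q^*$ (Wen and Van Roy, 2013) and general MDPs with linear $Q^*$ and $V^*$ (Du et al., 2021). The known algorithms for both cases are sequential: they test one hypothesis at a time and use $\widetilde O(dH)$ rounds, where $d$ is the feature dimension. To our knowledge, no lower bound beyond the combination lock was known in either case. This leaves the following question.

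> *Do $\widetilde O(H)$ deployments suffice when only the optimal value functions are linear, or is exploration inherently sequential?*

**Our Contributions.** The table gives the number of deployments needed with $\mathrm{poly}(d,H)$ episodes and $d\le\mathrm{poly}(H)$.

| Setting | Previously known | This paper |
|---|---|---|
| Linear MDP | $\widetilde\Theta(H)$ | |
| Deterministic, linear $Q^*$ | $\widetilde\Omega(H)$ and $O(dH)$ | $\widetilde\Theta(H\min\{d,H\})$ |
| Linear $Q^*/V^*$ | $\widetilde\Omega(H)$ and $\widetilde O(dH)$ | $\widetilde\Theta(dH)$ |

Section 3 gives an algorithm for deterministic systems that uses at most $H^2$ deployments for every $d$. Section 4 contains our main result, the $\widetilde\Omega(dH)$ lower bound under the linear $Q^*/V^*$ assumption. Section 5 proves the matching lower bound for deterministic systems. The results have three consequences.

- **Trying many policies at once may not help.** A single deterministic policy per deployment already achieves $\widetilde O(dH)$ under the linear $Q^*/V^*$ assumption. Polynomially many arbitrary policies per deployment save only logarithmic factors. The lower bound passes to every framework that contains this setting, including bilinear classes and low $Q$-type Bellman rank.
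- **Random transitions cost rounds.** The deployment complexity of deterministic systems stops growing with $d$ at $d\approx H$. With random transitions it keeps growing.
- **Deterministic systems have a square-root trade-off.** With two actions, $d\ge5H$ and $B$ deployments, the optimal sample complexity is $2^{\Theta(H/\sqrt B)}$ up to $\mathrm{poly}(d,H)$ factors.

Our starting point is the reward-free lower bound of Wang et al. (2020). They first prescribe a linear $Q^*$ that measures alignment with a hidden vector, to which the other candidates are nearly orthogonal. They then define the reward as the residual in the Bellman equation. This residual would reveal the hidden vector, but the reward-free protocol withholds it until exploration is over.

Our protocol withholds nothing, so we make the MDP delay the residual. It is settled only after the agent solves a second hard instance. Applying this step recursively packs about $dH$ secrets, which must be learned in order, into horizon $H$ and dimension $d$.

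### 1.1 Related Work

Yin et al. (2025) survey RL with limited adaptivity. Lower bounds of order $dH$ are known for linear MDPs when one counts switches of a single policy or restricts each deployment to one deterministic policy (Gao et al., 2021; Huang et al., 2022; Zhao et al., 2023). They cannot extend to our model, in which linear MDPs need only $H$ deployments. For regret minimization, the known batch lower bounds have the form $\widetilde\Omega(H)+\Omega(\log\log K)$ over $K$ episodes (Zhang et al., 2022; Qiao and Wang, 2023). The closest dimension-dependent result is due to Johnson et al. (2024), building on Zanette (2021). They prove that $\Omega(\log\log d)$ batches are needed in a discounted model with infinitely many actions.

On the algorithmic side, the $\widetilde O(dH)$ bound follows from optimistic elimination (Jiang et al., 2017; Du et al., 2021). Our algorithm for deterministic systems extends $Q^*$ from a basis of features, as in the simulator algorithm of Wang et al. (2020, Appendix B) and the sequential algorithm of Du, Lee, Mahajan and Wang (2020). Its new element is the schedule that finds suitable bases in few rounds without a simulator.

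Our constructions also borrow from exponential lower bounds. Nearly orthogonal features appear in Du, Kakade, Wang and Yang (2020). Weisz et al. (2021) and Wang et al. (2021) use geometric decay to hide informative events. Weisz et al. (2022) and Kane et al. (2022) use values that are polynomials in Hamming distances. Those works rule out efficient learning altogether, statistically or computationally. We need instances that can be learned from few samples, but only in many rounds.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $x[i]$ for the $i$-th symbol of a word $x$. Norms are Euclidean unless marked otherwise.

### 2.1 Episodic Reinforcement Learning

An MDP has disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$, a fixed initial state $s_1$ and a finite action set $\mathcal A$. Taking action $a$ in $s\in\mathcal S_h$ yields a deterministic reward $r_h(s,a)\in[-1,1]$ and, if $h<H$, a random next state in $\mathcal S_{h+1}$. The MDP is a *deterministic system* if the next state is a function of $(s,a)$.

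The optimal value functions satisfy $V^*_{H+1}=0$ and
$$Q_h^*(s,a)=r_h(s,a)+\mathbb E[V^*_{h+1}(s')\mid s,a],\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$
Let $V^\pi$ be the expected total reward of a policy $\pi$. The policy is *$\varepsilon$-optimal* if $V^\pi\ge V_1^*(s_1)-\varepsilon$.

### 2.2 Linear Function Approximation

The agent knows the state sets and feature maps $\phi(s,a),\psi(s)\in\mathbb R^d$ of norm at most $1$.

**Assumption 2.1 (Linear $Q^*$).** For each $h$ there is an unknown $\theta_h$ with $\|\theta_h\|\le\sqrt d$ such that $Q_h^*(s,a)=\langle\phi(s,a),\theta_h\rangle$ on $\mathcal S_h\times\mathcal A$.

**Assumption 2.2 (Linear $Q^*/V^*$).** Assumption 2.1 holds, and for each $h$ there is an unknown $\omega_h$ with $\|\omega_h\|\le\sqrt d$ such that $V_h^*(s)=\langle\psi(s),\omega_h\rangle$ on $\mathcal S_h$.

Both identities are required at all states, including unreachable ones.

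### 2.3 Deployment-Efficient RL

In each *deployment*, the agent chooses a list of policies, runs one episode with each, and then sees all the trajectories and rewards. The list and its length may depend on earlier deployments and on the agent's randomness. A policy may be randomized and may use the history of its own episode. After at most $B$ deployments and $N$ episodes in total, the agent outputs a policy.

This protocol is at least as permissive as that of Huang et al. (2022), so our lower bounds hold in their model. Our upper bounds hold there too, since a list can be replaced by a uniform mixture at the cost of a logarithmic factor in episodes.

The following baseline is essentially due to Jiang et al. (2017) and Du et al. (2021). Appendix C includes a proof.

**Proposition 2.1.** Under Assumption 2.2, for $\varepsilon,\delta\in(0,1)$, an $\varepsilon$-optimal policy can be found with probability $1-\delta$ in $O(dH\log(2dH/\varepsilon))$ deployments. Each deployment runs one deterministic policy for $\mathrm{poly}(d,H,1/\varepsilon,\log(1/\delta))$ episodes.

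## 3 Deployment-Efficient RL for Deterministic Systems

### 3.1 The Algorithm

Fix $j\in[H]$ and split the levels into $q=\lceil H/j\rceil$ consecutive *windows* of at most $j$ levels. The algorithm has $q$ phases, and phase $p$ extends an optimal action sequence through window $p$. Since the system is deterministic, any state seen earlier can be revisited by replaying the actions that led to it.

**Algorithm 1.** Set $s^1=s_1$. For $p=1,\dots,q$, do the following.

1. *Exploration.* Set $R_p=\{s^p\}$. For $i=p,\dots,q$, make one deployment that tries every action sequence for window $i$ from every state in $R_i$. If $i<q$, let $C_{i+1}$ be the set of states reached at the start of window $i+1$. Choose $R_{i+1}\subseteq C_{i+1}$ of size at most $d$ such that $\phi(R_{i+1}\times\mathcal A)$ spans $\phi(C_{i+1}\times\mathcal A)$.
2. *Planning.* For $i=q,\dots,p$, compute $Q$ on the pairs tried in window $i$ by backward induction. If $i=q$, the terminal values are zero. Otherwise, extend $Q$ linearly from $R_{i+1}\times\mathcal A$ to $C_{i+1}\times\mathcal A$ and use the terminal values $\max_aQ(s,a)$.
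3. *Extension.* From $s^p$, follow actions that are greedy for $Q$ through window $p$. Append them to the output, and call the resulting state $s^{p+1}$.

### 3.2 Analysis

**Theorem 3.1.** In a deterministic system satisfying Assumption 2.1, Algorithm 1 outputs an optimal policy. It uses at most $\lceil H/j\rceil^2$ deployments, each with at most $d|\mathcal A|^j$ episodes.

**Lemma 3.1.** Every value $Q(s,a)$ computed in Step 2 equals $Q^*(s,a)$.

*Proof.* We use downward induction on $i$. The deployment for window $i$ reveals every reward and transition below $R_i$ within that window. Backward induction is therefore correct whenever the terminal values are correct, and they are for $i=q$. For $i<q$, the values on $R_{i+1}\times\mathcal A$ are correct by the induction hypothesis. By Assumption 2.1, a linear relation among features at one level also holds among their $Q^*$-values. So the extension to $C_{i+1}\times\mathcal A$ is correct. ∎

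*Proof of Theorem 3.1.* By Lemma 3.1, each output action is greedy for $Q^*$ at the state where it is played. There are $q(q+1)/2\le q^2$ deployments, and $|R_i|\le d$. ∎

## 4 Lower Bound under Linear $Q^*/V^*$ Assumption

In this section and the next, set
$$L=\lceil 8\ln(40dN)\rceil .$$

**Theorem 4.1.** Let $d\ge3$, $N\ge1$ and $H\ge16L^4$. There is a class of two-action MDPs satisfying Assumption 2.2, with common states, features and $\{0,1\}$-valued rewards, and with $V_1^*(s_1)=1$, for which the following holds. If an algorithm uses at most $N$ episodes and fewer than
$$\frac{dH}{(3L)^{\,4+2\log d/\log H}}$$
deployments, then on some MDP in the class its output $\hat\pi$ satisfies $\mathbb E[V^{\hat\pi}]\le0.1$.

When $d$ and $N$ are at most polynomial in $H$, the denominator is polylogarithmic, so the bound matches Proposition 2.1. Whenever $H=L^{\omega(1)}$, the bound is $d^{1-o(1)}H/(3L)^4$. Some condition on $H$ is needed, since with two actions a single deployment of $4^H\mathrm{poly}(d,H)$ episodes suffices (Appendix C).

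**Corollary 4.2.** Fix $c,\beta>0$ and let $3\le d\le H^c$. Suppose that for every $K$ an algorithm has expected regret at most $(dH)^cK^{1-\beta}$ over $K$ episodes under Assumption 2.2. Then it needs $\widetilde\Omega(dH)$ batches for some $K=\mathrm{poly}(d,H)$, even if it chooses the batch sizes adaptively.

*Proof.* Take $N=K=\lceil(2(dH)^c)^{1/\beta}\rceil$ and output the policy of a uniformly random episode. On the class in Theorem 4.1, its expected value is at least $1/2$. ∎

We now describe the hard instance. It has integer parameters $k\ge2$, $D\ge0$ and $M\ge1$ with
$$M\le k^D,\qquad D+1\le L,\qquad 2kL^2\le H. \tag{1}$$

**Keys and Locks.** Take the complete ordered $k$-ary tree of depth $D$, and keep its leftmost $M$ leaves and their ancestors. Each non-root node $w$ has a secret *key* $u_w\in\{0,1\}^L$. Each leaf $v$ also has a secret *lock* $c_v\in\{0,1\}^{kL}$. A choice of secrets defines one MDP. In the hard distribution, all secret bits are independent and uniform.

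The *score* of a binary word $x$ of length at most $L$ is
$$m_w(x)=1-\frac1L\bigl|\{i\le|x|:x[i]\ne u_w[i]\}\bigr|\in[0,1].$$
A word of length $L$ is *close* to $u_w$ if its score exceeds $3/4$, and *far* otherwise. Viewed as sign vectors, a fixed word and a random key are nearly orthogonal. By Hoeffding's inequality, they are close with probability at most $e^{-L/8}$.

**Transition.** The action set is $\{0,1\}$. An episode runs the following program, which reads one action per level. To *fail* is to enter an absorbing state $\bot$, and to *finish* is to enter an absorbing state $\top$. To *settle* a pair $(w,x)$ is to continue with probability $m_w(x)$ and fail otherwise. The pair is *pending* from the moment the program starts reading $x$ until it is settled.

```
count := 0;  Visit(root);  finish

Visit(v):
    if v is a leaf:
        for i = 1, ..., kL:
            read an action a;  if a ≠ c_v[i], fail
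    else:
        for each child w of v, from left to right:
            read L actions, forming a word x
            if x is close to u_w:
                settle (w, x)
            else:
                Visit(w)
                settle (w, x)
                count := count + 1
                if count = L:                      (shortcut)
                    settle all pending pairs;  finish
```

An agent that knows $u_w$ skips the whole subtree of $w$ in $L$ steps. An agent that does not know $u_w$ could learn it from the settlement probabilities, but must first get through that subtree. The shortcut keeps every execution within the horizon. It is almost never reached, because it requires surviving the settlement of $L$ far words.

**State Space.** The set $\mathcal S_h$ consists of copies of $\bot$ and $\top$, together with all program configurations that can precede the $h$-th read when the comparisons with secrets and the settlements are resolved arbitrarily. A configuration records the position in the program, the call stack, the counter and the pending words. These sets do not depend on the secrets. From any configuration, the next state is obtained by running the program with the true secrets.

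A configuration is a *key state* if it is reading a word, and a *lock state of type $(v,i)$* if it is about to test $c_v[i]$.

**Lemma 4.1.** We have $\mathcal S_H=\{\bot,\top\}$. For every $h$, the lock states in $\mathcal S_h$ have at most $ML$ different types.

**The Reward Function.** The reward is $1$ in state $\top$ at level $H$, and $0$ everywhere else.

Let $U(s)$ be the product of the scores of all pairs pending in $s$, with $U(\top)=1$ and $U(\bot)=0$.

**Lemma 4.2.** For all secrets and all states, $V^*(s)=U(s)$. Moreover:

- at a key state, $Q^*(s,a)$ is the same product with $a$ appended to the current word;
- at a lock state of type $(v,i)$, $Q^*(s,a)=U(s)\,\mathbf 1\{a=c_v[i]\}$;
- at $\bot$ and $\top$, $Q^*(s,a)=U(s)$.

**Feature Extractor.** Each score is a linear function of an encoding of its word, and $U$ is a product of at most $D$ scores. Tensor products therefore make the values linear. By Lemma 4.1, the parameter at one level needs to describe only $ML$ of the $kML$ lock bits.

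**Lemma 4.3.** If $d\ge M(3L)^{D+1}$, or if $D=0$ and $d\ge3$, there are feature maps independent of the secrets for which every MDP in the class satisfies Assumption 2.2.

**Proof of Hardness.** Cut each lock into $k$ *segments* of $L$ bits, and order all $kM$ segments from left to right. To get past the first unknown segment, an episode must guess that segment, come close to an unknown key above it, or reach the shortcut. Each event has probability exponentially small in $L$. Otherwise the episode fails before any of those unknown keys is settled, and so reveals nothing about them. Each deployment thus advances by at most one segment.

**Lemma 4.4.** For any algorithm with at most $N$ episodes and fewer than $kM$ deployments, the expected value of its output under the hard distribution is at most $(N+1)(D+2)e^{-L/8}$.

Theorem 4.1 follows by taking $k\approx H/L^2$ and $M\approx d/(3L)^{D+1}$. Appendix A gives the complete proofs.

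## 5 Lower Bound for Deterministic Systems

Theorem 3.1 shows that the preceding construction cannot be made deterministic in general. For a tree of depth one, however, rewards can replace the random settlements. These rewards are Bellman residuals, as in Wang et al. (2020).

**Theorem 5.1.** Let $d\ge9L$ and $H\ge2L$. There is a class of two-action deterministic systems satisfying Assumption 2.2, with common states and features, for which the following holds. Any algorithm that uses at most $N$ episodes and finds a $0.1$-optimal policy with probability at least $0.9$ needs at least
$$\Bigl\lfloor\frac H{2L}\Bigr\rfloor\cdot\min\Bigl\{\Bigl\lfloor\frac H{2L}\Bigr\rfloor,\Bigl\lfloor\frac d{9L}\Bigr\rfloor\Bigr\}$$
deployments.

The proof is in Appendix B. For $3\le d<9L$, the deterministic instance with $D=0$ from Section 4 gives the same order up to logarithmic factors.

**Tightness.** Wen and Van Roy (2013) show that if $Q^*$ lies in a known linear space of dimension $n$, their algorithm has at most $n$ suboptimal episodes in a deterministic system. Here $n\le dH$, so the best of its first $dH+1$ episodes is optimal. Together with Theorems 3.1 and 5.1, this gives deployment complexity $\widetilde\Theta(H\min\{d,H\})$.

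For two actions and $d\ge5H$, our bounds agree up to constants. If $N\ge(dH^2)^2$ and $H\ge2L$, apply Theorem 3.1 with $j=\lfloor\log_2(N/(dH^2))\rfloor$. The deployment complexity is then
$$\Theta\bigl(H^2/\log^2N\bigr).$$
We can also fix the number $B\ge1$ of deployments. Theorem 5.1 forces $L\ge H/(4\sqrt B)$, and Theorem 3.1 applies with $j=\lceil H/\lfloor\sqrt B\rfloor\rceil$. Hence the sample complexity is $2^{\Theta(H/\sqrt B)}$ up to $\mathrm{poly}(d,H)$ factors.

## 6 Conclusion

We determined the deployment complexity of the two basic learnable settings with linear optimal values, up to logarithmic factors when $d\le\mathrm{poly}(H)$. It is $\widetilde\Theta(H\min\{d,H\})$ for deterministic systems and $\widetilde\Theta(dH)$ under the linear $Q^*/V^*$ assumption, compared with $\widetilde\Theta(H)$ for linear MDPs. Our bounds do not determine the exponent of $d$ in the stochastic case when $H$ is only polylogarithmic in $d$. It would also be interesting to know how many rounds are needed in that case if the agent may reset to previously visited states.

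## A Missing Proofs in Section 4

We say that a node is *to the left of* a leaf $v$ if all leaves in its subtree strictly precede $v$. An internal node to the left of some leaf has exactly $k$ children.

### A.1 Proof of Lemma 4.1

Charge each action to the innermost open call of `Visit`. Each call is charged at most $kL$ actions. At any read, the number of completed calls equals `count`, which is at most $L-1$. At most $D+1$ calls are open. By (1), every read therefore happens at a level at most
$$kL(L+D)<2kL^2\le H.$$
This proves the first claim.

Now consider a lock state of type $(v,i)$ at level $h$. Suppose the path from the root to $v$ takes the $j_1$-th child, then the $j_2$-th child, and so on. Every completed call was made at a node to the left of $v$, so it was charged exactly $kL$ actions. The open call at depth $l-1$ has been charged $j_lL$ actions. Hence
$$h=kL\cdot\texttt{count}+L(j_1+\dots+j_D)+i.$$
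For fixed $h$ and $v$, each of the $L$ possible counter values determines $i$. There are $M$ leaves, so there are at most $ML$ types. ∎

### A.2 Proof of Lemma 4.2

Let $F(s,a)$ be the claimed value of $Q^*(s,a)$. We verify the Bellman equations for $F$ and $U$.

First, $\max_aF(s,a)=U(s)$. At a key state, appending the correct bit leaves the current score unchanged, and appending the other bit lowers it. At a lock state, the two values are $U(s)\ge0$ and $0$. At the absorbing states the identity is immediate.

Second, $\mathbb E[U(s')\mid s,a]=F(s,a)$ for $h<H$. This is clear at the absorbing states. At other states, track the product of the pending scores, and set it to zero on failure. Once $a$ has been appended to the current word or checked against the lock, this product equals $F(s,a)$. Before the next state is reached, the pending pairs can change in only two ways.

- Starting a new word adds the score of the empty word, which is $1$.
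- Settling a pair of score $m$ removes the factor $m$ with probability $m$, and fails otherwise.

Both operations preserve the expected product.

Finally, $\mathcal S_H=\{\bot,\top\}$ by Lemma 4.1, and on these states $F=r_H$. All earlier rewards are zero. Backward induction gives $Q^*=F$ and $V^*=U$. In particular, $V_1^*(s_1)=1$. The argument does not require $s$ to be reachable. ∎

### A.3 Proof of Lemma 4.3

Index the coordinates of $\mathbb R^{3L}$ by $[L]\times\{0,1,*\}$. Pad a word $x$ with the symbol $*$ to length $L$, and define
$$\chi(x)=\frac1{\sqrt L}\sum_{i=1}^Le_{i,x[i]},\qquad \kappa(u)=\frac1{\sqrt L}\sum_{i=1}^L\bigl(e_{i,u[i]}+e_{i,*}\bigr).$$
Then $\|\chi(x)\|=1$, $\|\kappa(u)\|^2=2$ and $\langle\chi(x),\kappa(u_w)\rangle=m_w(x)$.

For a node $v$ of depth $p$, let $v_1,\dots,v_p=v$ be the non-root nodes on its path, and set
$$g_v=\kappa(u_{v_1})\otimes\dots\otimes\kappa(u_{v_p}).$$
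The pairs pending in a state $s\ne\bot$ have the form $(v_1,x_1),\dots,(v_p,x_p)$ along such a path. Set $v(s)=v_p$ and
$$y(s)=\chi(x_1)\otimes\dots\otimes\chi(x_p).$$
If $p=0$, then $v(s)$ is the root and both tensor products are the scalar $1$. In all cases, $\|y(s)\|=1$ and $\langle y(s),g_{v(s)}\rangle=U(s)$.

At level $h$, allocate one block of coordinates for each node $v$. Allocate one more block for each triple $(v,i,a)$, where $(v,i)$ is a lock type in $\mathcal S_h$ and $a\in\{0,1\}$. A block belonging to a node of depth $p$ has dimension $(3L)^p$. Define the features as follows, with zeros in all other coordinates.

- For $s\ne\bot$, $\psi(s)$ has $y(s)$ in block $v(s)$.
- At a key state, $\phi(s,a)$ is defined like $\psi(s)$, with $a$ appended to the current word.
- At a lock state of type $(v,i)$, $\phi(s,a)$ has $y(s)$ in block $(v,i,a)$.
- Finally, $\phi(\top,a)=\psi(\top)$, and all features of $\bot$ are zero.

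These features have norm at most $1$ and do not depend on the secrets.

Let $\theta_h=\omega_h$ have $g_v$ in block $v$ and $\mathbf 1\{a=c_v[i]\}\,g_v$ in block $(v,i,a)$. By Lemma 4.2, these vectors represent $Q_h^*$ and $V_h^*$.

The tree has at most $(D+1)M$ nodes. By Lemma 4.1 and (1), the total dimension is at most
$$(D+1+2L)\,M\,(3L)^D\le M(3L)^{D+1}.$$
If $D=0$, there is one node and at most one lock type per level, so dimension $3$ suffices. Pad with zeros to dimension $d$. Each block of $\theta_h$ has squared norm at most $2^p$, which is at most its dimension. Hence $\|\theta_h\|^2\le d$. ∎

### A.4 Proof of Lemma 4.4

Let $\sigma_1,\dots,\sigma_{kM}$ be the segments, ordered by leaf and then by position within the lock. Let $\ell_t$ be the leaf containing $\sigma_t$. Let $P_t$ be the set of the $D$ non-root nodes on the path from the root to $\ell_t$.

Let $\mathcal K_t$ consist of $\sigma_1,\dots,\sigma_t$ and the keys of all nodes to the left of $\ell_t$, with $\mathcal K_0$ empty. These collections increase with $t$. The collection $\mathcal K_t$ contains no key of a node in $P_t$, and $\mathcal K_{t-1}$ does not contain $\sigma_t$.

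**A surrogate process.** Define $\mathcal M_t$ by making three changes to the program.

- (a) At nodes in $P_t$, every word is declared far without consulting the key.
- (b) The shortcut is replaced by failure.
- (c) An episode that enters all of $\sigma_t$ correctly fails immediately.

In $\mathcal M_t$, the call `Visit`$(\ell_t)$ never returns, by (c). By (a) and (b), a call at an ancestor of $\ell_t$ either fails or calls the next node on the path. So these calls never return either. It follows that every episode fails, no word at a node in $P_t$ is settled, and no secret outside $\mathcal K_t$ is consulted.

**Coupling.** Suppose the algorithm makes $B<kM$ deployments, adding empty ones if it stops early. Append a deployment $B+1$ that runs its output policy once.

In the *real run*, all episodes use the true MDP. In the *virtual run*, deployment $t$ uses $\mathcal M_t$. If the algorithm is undefined on some virtual history, extend it arbitrarily within its budgets. The two runs share the secrets, the randomness of the algorithm and its policies, and the uniform random variables used for settlements. By induction on $t$, the virtual run through deployment $t$ depends on the secrets only through $\mathcal K_t$.

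Call a virtual episode *exceptional* if one of (a), (b) and (c) changes its course. If no virtual episode is exceptional, the two runs coincide, and the last real episode has reward zero. It therefore suffices to bound the probability of an exceptional episode.

**Exceptional episodes.** Condition on the virtual history before deployment $t$ and on the list of policies chosen for that deployment. Fix one episode in the list.

*Change (a).* The episode reads at most one word at each node in $P_t$. The keys of these nodes are uniform and independent of the virtual run through deployment $t$. So the probability that one of these words is close to its key is at most $De^{-L/8}$.

*Change (b).* The counter increases only after a call `Visit`$(w)$ returns and the word at $w$ survives settlement. Such a node $w$ is outside $P_t$, so its word really is far. Given everything that precedes it, this settlement succeeds with probability at most $3/4$. The shortcut requires the first $L$ such settlements to succeed, which has probability at most $(3/4)^L$.

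*Change (c).* The segment $\sigma_t$ is still uniform under our conditioning. Fix all other secrets and the randomness of this episode. The trajectory up to the start of $\sigma_t$ is then fixed. While the episode survives inside the segment, its states and actions follow a fixed sequence. So at most one value of $\sigma_t$ is entered correctly, which has probability at most $2^{-L}$.

Each episode is thus exceptional with conditional probability at most $(D+2)e^{-L/8}$. The size of each deployment is fixed by our conditioning, and the sizes sum to at most $N+1$. The expected number of exceptional episodes is therefore at most $(N+1)(D+2)e^{-L/8}$. The total reward of an episode is $0$ or $1$, so the lemma follows. ∎

### A.5 Proof of Theorem 4.1

Set
$$k=\Bigl\lfloor\frac H{2L^2}\Bigr\rfloor,\qquad D_0=\Bigl\lceil\frac{2\log d}{\log H}\Bigr\rceil .$$
Since $H\ge16L^4$, we have $k\ge H/(4L^2)\ge\sqrt H$, and so $k^{D_0}\ge d$. Also $D_0\le\lceil\log_2d\rceil$, which gives $D_0+1\le L$ and $D_0+2\le2d$.

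If $d\ge(3L)^{D_0+1}$, take $D=D_0$ and $M=\lfloor d/(3L)^{D_0+1}\rfloor$. Otherwise take $D=0$ and $M=1$. In both cases, (1) holds and Lemma 4.3 applies. Moreover,
$$kM\ \ge\ \frac H{4L^2}\cdot\frac d{2(3L)^{D_0+1}}\ \ge\ \frac{dH}{(3L)^{D_0+3}}\ \ge\ \frac{dH}{(3L)^{4+2\log d/\log H}}.$$
By Lemma 4.4, an algorithm with fewer deployments has expected value at most
$$(N+1)(D+2)e^{-L/8}\le\frac{4dN}{40dN}=0.1$$
under the hard distribution. The same bound then holds on at least one MDP in the class. ∎

## B Missing Proofs in Section 5

*Proof of Theorem 5.1.* Set $k=\lfloor H/(2L)\rfloor$ and $M=\min\{k,\lfloor d/(9L)\rfloor\}$. For each $w\in[M]$, draw a key $u_w\in\{0,1\}^L$ and a lock $c_w\in\{0,1\}^{kL}$, uniformly and independently.

**The system.** There are three kinds of states:

- key states $(w,x)$ with $|x|<L$, at level $(w-1)L+|x|+1$;
- lock states $(w,x,i)$ with $|x|=L$ and $i\in[kL]$, at level $wL+i$;
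- an absorbing state $\bot$ at each level.

The levels of the key and lock states are at most $2kL\le H$. The initial state is $(1,\emptyset)$. At a key state, the action is appended to the word. When the word $x$ reaches length $L$, there are three cases.

- If $x$ is far from $u_w$, the next state is $(w,x,1)$.
- If $x$ is close and $w<M$, the reward is $m_w(x)-1$ and the next state is $(w+1,\emptyset)$.
- If $x$ is close and $w=M$, the reward is $m_w(x)$ and the next state is $\bot$.

At $(w,x,i)$, an action other than $c_w[i]$ leads to $\bot$. The action $c_w[i]$ leads to $(w,x,i+1)$ if $i<kL$. If $i=kL$, it pays $m_w(x)$ and leads to $\bot$. All other rewards are zero.

**Linearity.** Backward induction gives $V^*(\bot)=0$, $V^*=m_w(x)$ at both other kinds of states, and
$$Q^*((w,x),a)=m_w(xa),\qquad Q^*((w,x,i),a)=m_w(x)\,\mathbf 1\{a=c_w[i]\}.$$
In particular, $V_1^*(s_1)=1$.

At each level, at most one lock position $i$ occurs for each $w$. The features of Appendix A.3, with one block for each $w$ and one for each $(w,i,a)$, therefore use at most $3M$ blocks of dimension $3L$. They represent $Q^*$ and $V^*$ in dimension $9LM\le d$, and the parameters have squared norm at most $6M\le d$.

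**Hardness.** Suppose the algorithm uses fewer than $kM$ deployments. Define the segments, the collections $\mathcal K_t$ and the virtual run as in Appendix A.4, with $P_t=\{\ell_t\}$. Use only changes (a) and (c), where failure means entering $\bot$ without payment.

The surrogate $\mathcal M_t$, including its rewards, again depends only on $\mathcal K_t$. The bounds for (a) and (c) show that the real and virtual runs coincide except with probability
$$2(N+1)e^{-L/8}\le0.1.$$
In $\mathcal M_t$, a positive reward can only come from opening an earlier lock while carrying a far word. Every virtual episode thus has total reward at most $3/4$. So one real episode of the output policy earns more than $3/4$ with probability at most $0.1$.

On the other hand, no episode earns more than $1$, since the system is deterministic and $V_1^*(s_1)=1$. A policy of value at least $0.9$ therefore earns more than $3/4$ with probability at least $0.6$. If the algorithm output such a policy with probability at least $0.9$, the last real episode would earn more than $3/4$ with probability at least $0.54$. This is a contradiction. ∎

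## C Upper Bound under Linear $Q^*/V^*$ Assumption

*Proof of Proposition 2.1.* We follow Jiang et al. (2017) and Du et al. (2021), and make no claim about running time.

Let $\mathcal F$ be the compact set of all $f=(\theta_h,\omega_h)_{h\in[H]}$ that satisfy the norm bounds and
$$\max_a\langle\phi(s,a),\theta_h\rangle=\langle\psi(s),\omega_h\rangle\qquad\text{for all } h \text{ and } s\in\mathcal S_h.$$
It contains the true parameter $f^*$. Let $\pi_f$ be the greedy policy of $f$, and let $V_f=\langle\psi(s_1),\omega_1\rangle$. With $p=2d+1$, define the following vectors in $\mathbb R^p$:
$$z_h(f)=(\theta_h,\ \omega_{h+1},\ 1),\qquad X_h(\pi)=\mathbb E_\pi\bigl[(\phi(s_h,a_h),\ -\psi(s_{h+1}),\ -r_h)\bigr].$$
Here $\omega_{H+1}$ and $\psi(s_{H+1})$ are zero. We have $\|z_h(f)\|^2\le p$. The Bellman equations and a telescoping sum give
$$\langle X_h(\pi),z_h(f^*)\rangle=0,\qquad V_f-V^{\pi_f}=\sum_{h=1}^H\langle X_h(\pi_f),z_h(f)\rangle. \tag{2}$$

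**The algorithm.** Choose an integer $q=O(d\log(2dH/\varepsilon))$ with $2^q>(1+12q^2H^2p/\varepsilon^2)^p$, and set $\alpha=\varepsilon/(2H\sqrt q)$.

In deployment $t$, choose $f_t\in\mathcal F$ to maximize $V_f$ subject to
$$|\langle\hat X_h^\tau,z_h(f)\rangle|\le\alpha\qquad\text{for all }\tau<t\text{ and all }h.$$
Run $\pi_{f_t}$ for $n$ episodes, and let $\hat X_h^t$ be the empirical estimate of $X_h(\pi_{f_t})$. Stop and output $\pi_{f_t}$ if $|\langle\hat X_h^t,z_h(f_t)\rangle|\le\alpha\sqrt q$ for every $h$.

**Correctness.** By Hoeffding's inequality, some $n=O(p^2\alpha^{-2}\log(pqH/\delta))$ ensures that, with probability $1-\delta$, every estimate in the first $qH$ deployments has error at most $\alpha/\sqrt p$ in norm. On this event $f^*$ stays feasible, so $V_{f_t}\ge V_1^*(s_1)$. By (2), the output loses at most $H(\alpha\sqrt q+\alpha)\le\varepsilon$.

**Termination.** Suppose the stopping test fails at the same level $h$ in $q$ deployments. Let $x_1,\dots,x_q$ be the corresponding estimates and $z_1,\dots,z_q$ the corresponding vectors $z_h(f_t)$. Set
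$$\Lambda_i=\frac{\alpha^2}{p}I+\sum_{l<i}x_lx_l^\top .$$
Feasibility gives $z_i^\top\Lambda_iz_i\le q\alpha^2$, and failure of the test gives $\langle x_i,z_i\rangle^2>q\alpha^2$. By Cauchy–Schwarz, $x_i^\top\Lambda_i^{-1}x_i>1$, so the determinant at least doubles at each step. Since $\|x_i\|^2\le3$,
$$2^q\le\frac{\det\Lambda_{q+1}}{\det\Lambda_1}\le\Bigl(1+\frac{3qp}{\alpha^2}\Bigr)^p=\Bigl(1+\frac{12q^2H^2p}{\varepsilon^2}\Bigr)^p.$$
This contradicts the choice of $q$. Hence the algorithm stops within $qH$ deployments. ∎

**Short horizons.** With two actions, the same algorithm can run offline after one deployment of the uniformly random policy. Give each of its at most $qH$ rounds a fresh set of $4^Hn$ trajectories, and estimate $X_h(\pi_{f_t})$ by importance weighting. The weights are at most $2^H$, so Hoeffding's inequality gives the same accuracy.
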